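\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\title{The Price of Majority Support by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of voters has to decide $t$ binary topics, and each voter supports the proposals that share at least half of their opinions. Fritsch and Wattenhofer proved that some proposal with majority support follows the majority opinion on at least $\ceil{(t+1)/2}$ topics, and that this number is optimal. We prove their theorem in a few lines: list the proposals each voter supports, and count the entries of this list by columns and by rows. The proof needs no binomial coefficients, no probability and no distinction between odd and even $t$. The same count shows that some proposal with majority support matches at least $2/3$ as many voter opinions as the best unrestricted proposal. We show that this ratio is tight as $t$ tends to infinity.
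\end{abstract}

\section{Introduction}

Why is there always a compromise that follows the majority on most topics and also passes a vote as a whole? Following the majority on every topic does not always work. In Figure~\ref{fig:example}, three of the five voters say Y on each topic. Still, the first three voters reject the proposal YYY, since each of them disagrees with it on two topics.

\begin{figure}[h]
\centering
\begin{tabular}{l|ccccc}
voter & YNN & NYN & NNY & YYY & YYY\\
\hline
flip nothing & YNN & NYN & NNY & YYY & YYY\\
flip topic 1 & NNN & YYN & YNY & NYY & NYY\\
flip topic 2 & YYN & NNN & NYY & YNY & YNY\\
flip topic 3 & YNY & NYY & NNN & YYN & YYN
\end{tabular}
\caption{Five voters with opinions Y (``Yes'') or N (``No'') on three topics. Below each voter are the four proposals this voter supports.}
\label{fig:example}
\end{figure}

Let every voter write down all the proposals they support. On each topic, three of a voter's four proposals repeat the voter's own opinion. So Y keeps its majority in the combined list, with 11 Ys against 9 Ns per topic. Now, if every proposal with more Ys than Ns were listed less often than its opposite, the Ns would be ahead. Hence one such proposal has at least as many supporters as its opposite, which means that it passes the vote. In the example, YYN is listed four times and NNY only once.

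This argument works for any number of voters and topics, and it proves the main theorem of Fritsch and Wattenhofer~\cite{fw22}. Section~\ref{sec:md} gives the complete proof. Section~\ref{sec:rep}, which that proof does not need, applies the same count to their second measure of representativeness and determines its limit.

\section{Related Work}

The defeat of the topic-wise majority proposal is known as Anscombe's paradox~\cite{anscombe76}. Wagner~\cite{wagner83} showed that it cannot happen when the average majority is at least $3/4$.

Fritsch and Wattenhofer~\cite{fw22} introduced the problem studied here. For their lower bound, they count how many proposals with $k$ Ys a voter with $l$ Ys supports. This gives one inequality for each $k>t/2$. They add these inequalities with multipliers $2k-t$ and evaluate the resulting double sum of binomial coefficients in an appendix. Even $t$ is then reduced to odd $t$.

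The closest work to ours is the second proof of the theorem, by Constantinescu and Wattenhofer~\cite[Section 4.1]{cw23}. For each voter, they sort proposals into four types, define two bijections between proposals, and derive a third from these. The third bijection shows that two random experiments have equal expectations. One expectation can be computed, and the other implies the theorem. They also allow abstentions, obtain a strict win unless all topics are tied, and find a suitable proposal in polynomial time. Baharav, Constantinescu and Wattenhofer~\cite{bcw25} extend the existence result to weighted topics.

Like the two earlier proofs, ours is an averaging argument, and the factor $2k-t$ in it occurs in both of them. What changes is the step that carries the work. We list \emph{all} supported proposals, including those with few Ys, so that the required sum can be read off one topic at a time. This replaces the binomial identity of~\cite{fw22} as well as the types, bijections and experiments of~\cite{cw23}. In their place we use one folklore fact, proved below in a sentence: in a family of sets closed under taking subsets, each element lies in at most half of the sets. The same fact underlies the Banzhaf index~\cite{banzhaf65} and the formula for the influences of a monotone Boolean function~\cite[Chapter 2]{odonnell14}. We do not consider algorithms.

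\section{Formal Model}

We use the model of~\cite{fw22}. There are $n\geq 1$ voters and $t\geq 1$ topics. The \emph{voter matrix} $V\in\{\text{Y},\text{N}\}^{n\times t}$ has one row per voter and one column per topic. The two options of each topic are named so that Y is the \emph{majority opinion}, meaning that Y fills at least half of each column. We write $\mathcal{V}_t$ for the set of these matrices, where $n$ is arbitrary.

A \emph{proposal} is a vector $p\in\{\text{Y},\text{N}\}^t$. Flipping all its entries gives the \emph{opposite} proposal $\bar p$. A voter \emph{supports} $p$ if their row differs from $p$ on at most $t/2$ topics. Let $s(p)$ be the number of voters who support $p$. We say that $p$ has \emph{majority support} if $s(p)\geq n/2$. Every voter supports at least one of $p$ and $\bar p$, so
\begin{equation}\label{eq:opposite}
    s(p)\geq s(\bar p) \quad\text{implies}\quad s(p)\geq n/2 .
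\end{equation}

\section{Most Majority Decisions}\label{sec:md}

A proposal follows the majority opinion exactly on the topics where it has a Y.

\begin{definition}
Let $md_V$ be the largest number of Ys in a proposal that has majority support in $V$, and let $md_t=\min_{V\in\mathcal{V}_t} md_V$.
\end{definition}

The theorem to be proved is $md_t=\ceil{(t+1)/2}$. This number is the smallest integer above $t/2$. For the upper bound we use the example from~\cite{fw22}, which Figure~\ref{fig:example} shows for $t=3$.

\begin{lemma}\label{lem:upper}
For all $t$, we have $md_t\leq\ceil{(t+1)/2}$.
\end{lemma}
\begin{proof}
For each topic, take one voter who says Y on this topic only. Add $t-1$ voters who always say Y. Each column then has $t$ Ys and $t-1$ Ns. A proposal with $k>\ceil{(t+1)/2}$ Ys differs from each of the first $t$ voters on at least $k-1>t/2$ topics. So at most $t-1$ of the $2t-1$ voters support it.
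\end{proof}

For the lower bound, we write the list from the introduction as a matrix.

\begin{definition}
The \emph{support matrix} $V^*$ is obtained from $V$ by replacing each voter with a block of rows, one for each proposal the voter supports.
\end{definition}

For example, the voter YNN is replaced with the rows YNN, NNN, YYN and YNY. Each proposal $p$ occurs exactly $s(p)$ times as a row of $V^*$. We first look at the columns.

\begin{lemma}\label{lem:columns}
Every column of $V^*$ contains at least as many Ys as Ns.
\end{lemma}
\begin{proof}
Fix a topic $j$. A voter's block has one row for each set of at most $t/2$ topics, obtained by flipping the voter's opinions on that set. Say $a$ of these sets avoid $j$ and $b$ contain $j$. Then $a\geq b$, since deleting $j$ turns distinct sets of the second kind into distinct sets of the first. So in column $j$ of every block, the voter's own opinion leads by the same amount $a-b\geq 0$. For at least half of the voters, this opinion is Y.
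\end{proof}

Now we look at the rows.

\begin{theorem}\label{thm:main}
For every voter matrix, some proposal $p$ with more Ys than Ns satisfies $s(p)\geq s(\bar p)$. Consequently, $md_t=\ceil{(t+1)/2}$.
\end{theorem}
\begin{proof}
Suppose there is no such proposal. For each $p$ with $k>t/2$ Ys, group together the rows of $V^*$ that equal $p$ or $\bar p$. In this group, the number of Ys minus the number of Ns is
\begin{equation*}
    (2k-t)\bigl(s(p)-s(\bar p)\bigr)<0 .
\end{equation*}
The groups are disjoint, there is at least one, and every row outside them has equally many Ys and Ns. So $V^*$ has fewer Ys than Ns, which contradicts Lemma~\ref{lem:columns}. The value of $md_t$ follows from~\eqref{eq:opposite} and Lemma~\ref{lem:upper}.
\end{proof}

This completes the proof of the theorem of Fritsch and Wattenhofer. We note that it also gives the later existence results.

In~\cite{cw23}, a voter at distance exactly $t/2$ from $p$ abstains. Such a voter counts towards both $s(p)$ and $s(\bar p)$, so $s(p)\geq s(\bar p)$ says precisely that $p$ does not lose this vote. Moreover, $a>b$ in Lemma~\ref{lem:columns}, because deleting $j$ never produces a set of $\floor{t/2}$ topics. Unless all topics are tied, $V^*$ thus has strictly more Ys than Ns, and some group must have $s(p)>s(\bar p)$.

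In the external-weights model of~\cite{bcw25}, the topics have nonnegative weights shared by all voters. The sets to be flipped are then those with at most half of the total weight. They are still closed under deleting a topic, so Lemma~\ref{lem:columns} holds with the same proof. Counting entries by weight, as in Lemma~\ref{lem:weights} below, gives a proposal with $s(p)\geq s(\bar p)$ whose Ys carry more than half of the weight.

\section{Best Representation}\label{sec:rep}

The second measure in~\cite{fw22} also accounts for the sizes of the majorities. Let $m_j\geq 1/2$ be the fraction of Ys in column $j$ of $V$, and let $m_V$ be the average of $m_1,\ldots,m_t$. Let $R_p$ be the fraction of the $nt$ entries of $V$ that agree with $p$ on their topic. Then
\begin{equation}\label{eq:R}
    R_p=\frac12+\frac1t\Biggl(\,\sum_{j:\,p_j=\text{Y}}\Bigl(m_j-\frac12\Bigr)-\sum_{j:\,p_j=\text{N}}\Bigl(m_j-\frac12\Bigr)\Biggr).
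\end{equation}
The largest value of $R_p$ is $m_V$, attained by the all-Y proposal.

\begin{definition}
Let $r_V$ be the maximum of $R_p/m_V$ over the proposals $p$ with majority support, and let $r_t=\inf_{V\in\mathcal{V}_t}r_V$.
\end{definition}

Fritsch and Wattenhofer prove $r_t\geq 2/3-4/(3t)$ and $\limsup_{t\to\infty}r_t\leq 2\sqrt6-4\approx 0.90$. They sharpen these bounds numerically and leave the limit open. To find it, we use that Lemma~\ref{lem:columns} holds for each column separately. This lets us weight the topics freely while the voters' notion of support stays the same.

\begin{lemma}\label{lem:weights}
Give the topics nonnegative weights, not all zero. Then some proposal $p$ whose Ys outweigh its Ns satisfies $s(p)\geq s(\bar p)$.
\end{lemma}
\begin{proof}
Let $d(p)$ be the weight of the Ys of $p$ minus the weight of its Ns. By Lemma~\ref{lem:columns}, the sum of $d$ over the rows of $V^*$ is nonnegative. As $d(\bar p)=-d(p)$, this sum equals $\sum_{p:\,d(p)>0} d(p)\bigl(s(p)-s(\bar p)\bigr)$. The latter sum has at least one term, from the all-Y proposal, so it has a nonnegative term.
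\end{proof}

\begin{theorem}\label{thm:limit}
We have $r_t\geq 2/3$ for all $t$, and $\lim_{t\to\infty}r_t=2/3$.
\end{theorem}
\begin{proof}
Let $V\in\mathcal{V}_t$. If the all-Y proposal has majority support, then $r_V=1$. Otherwise, more than $n/2$ voters have more than $t/2$ Ns each, so $m_V<3/4$. (This is Wagner's rule~\cite{wagner83}, used here as in~\cite{fw22}.) For the lower bound it therefore suffices to find a proposal with majority support and $R_p\geq 1/2$. By~\eqref{eq:opposite} and~\eqref{eq:R}, Lemma~\ref{lem:weights} with weights $m_j-1/2$ provides one. If all these weights are zero, then $R_p=1/2$ for every $p$, and any proposal with majority support will do.

For the limit, fix a rational $\varepsilon\in(0,1/5]$ and let $t\geq\varepsilon^{-5}$. Generate a random voter as follows. With probability $1/2-\varepsilon$, the voter says Y on all topics. Otherwise, the voter says Y on each topic independently with probability $1/2-\varepsilon$. All probabilities are rational, so there is a finite matrix $W$ whose rows have exactly this distribution. The fraction of Ys in each of its columns is
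\begin{equation*}
    m=\frac34-\varepsilon-\varepsilon^2>\frac12 ,
\end{equation*}
so $W\in\mathcal{V}_t$.

Consider a proposal with $xt$ Ys, where $x\geq 1/2+\varepsilon$. The fraction of topics on which it agrees with a voter of the second kind has mean $1/2-\varepsilon(2x-1)\leq 1/2-2\varepsilon^2$ and variance at most $1/(4t)$. By Chebyshev's inequality, such a voter supports it with probability at most $1/(16\varepsilon^4t)<\varepsilon$. Even together with all voters of the first kind, this is less than half of the electorate.

Hence every proposal $p$ with majority support has a fraction $x<1/2+\varepsilon$ of Ys, and~\eqref{eq:R} gives $R_p=1/2+(2x-1)(m-1/2)\leq(1+\varepsilon)/2$. It follows that
\begin{equation*}
    r_t\leq r_W\leq\frac{(1+\varepsilon)/2}{3/4-\varepsilon-\varepsilon^2}
    \qquad\text{for all } t\geq\varepsilon^{-5}.
\end{equation*}
The right side tends to $2/3$ as $\varepsilon\to 0$.
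\end{proof}

\section{Conclusion}

Replacing each voter with the proposals they support preserves the majority opinion on every topic. This observation gives the tight lower bound on $md_t$ and, with weights, the asymptotically tight lower bound $r_t\geq 2/3$. We have not determined $r_t$ for fixed $t$. In particular, we leave open the conjecture of~\cite{fw22} that the upper bound obtained from their linear program is exact.

\begin{thebibliography}{9}

\bibitem{anscombe76}
G.~E.~M. Anscombe.
On frustration of the majority by fulfilment of the majority's will.
\emph{Analysis} 36(4):161--168, 1976.

\bibitem{bcw25}
C.~Baharav, A.~Constantinescu and R.~Wattenhofer.
Condorcet winners and Anscombe's paradox under weighted binary voting.
arXiv:2502.14639, 2025.

\bibitem{banzhaf65}
J.~F. Banzhaf III.
Weighted voting doesn't work: A mathematical analysis.
\emph{Rutgers Law Review} 19:317--343, 1965.

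\bibitem{cw23}
A.~Constantinescu and R.~Wattenhofer.
Computing the best policy that survives a vote.
In \emph{Proc.\ AAMAS 2023}. arXiv:2303.00660.

\bibitem{fw22}
R.~Fritsch and R.~Wattenhofer.
The price of majority support.
In \emph{Proc.\ AAMAS 2022}. arXiv:2201.12303.

\bibitem{odonnell14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{wagner83}
C.~Wagner.
Anscombe's paradox and the rule of three-fourths.
\emph{Theory and Decision} 15:303--308, 1983.

\end{thebibliography}

\end{document}
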